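# Extensive-Form Double Oracle: Tight Iteration Bounds That Do Not Depend on Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-Form Double Oracle (XDO) is known to terminate in a number of iterations linear in the number of information states (infostates). In card games, almost all infostates are created by chance. We ask whether XDO pays for them, and show that at any fixed accuracy it does not. Let $K$ be the expected number of plays that remain once all chance moves are fixed; in poker, $K$ is the number of complete betting sequences. With exact subroutines and payoffs of range 1, the exploitabilities of *all* XDO iterates sum to at most $K-1$. XDO therefore finds an $\epsilon$-Nash equilibrium in $O(K/\epsilon)$ iterations, whatever the deck. We prove a matching lower bound for *every* betting tree in which both players always act, however ties are broken. Policy Space Response Oracles (PSRO) has no such guarantee: on $k$ parallel games of matching pennies, where $K=4$, it can stay at constant exploitability for $2^{\Omega(k)}$ iterations. Finally, we prove that XDO converges in continuous-action sequential games with noisy transitions, and that without noise it can fail forever.

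## 1 Introduction

XDO, introduced by McAleer et al. [1], is a double oracle algorithm for two-player zero-sum games. It solves a restricted game in which a player may use, at each infostate, any action that some member of its population plays there. It then adds a best response for each player. Every iteration but the last adds an action somewhere, so the number of iterations is at most linear in the number of infostates. To our knowledge, all later bounds on this number also count infostates.

In the games for which XDO is intended, that count says little. Heads-up limit Texas hold'em has about $3\times10^{14}$ infostates [2], although it has only about $10^4$ betting sequences. With continuous observations the count is infinite, and McAleer et al. point out that they have no guarantee for continuous actions.

In this work, we ask whether a larger deck can really slow XDO down. There is a reason to think it cannot, since a best response improves the play of all hands at once. McAleer et al. show this for $k$-GMP, in which chance publicly selects one of $k$ identical matrix games. There is also a reason to think it can. With private cards, a new action for one hand changes the right action for another, and such changes can pass through the deck one hand at a time.

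We show that the deck does not matter, and we determine what does. Our results are the following.

- The total exploitability of an exact XDO run is at most $K-1$, for any initial population and any tie-breaking (Proposition 1).
- For every betting tree in which both players always act, the worst-case number of iterations over decks, payoffs and initial populations is $\Theta(K/\epsilon)$ (Proposition 2).
- PSRO can need $2^{\Omega(k)}$ iterations on $k$-GMP, even at constant accuracy (Proposition 3). McAleer et al. left open whether their exponential upper bound for this game can be improved. It cannot be made subexponential.
- XDO converges in continuous-action games with noisy transitions, at a rate independent of the state and observation spaces (Proposition 4). The noise assumption cannot be dropped (Proposition 5).

## 2 Background

### 2.1 Extensive-Form Games

We consider two-player zero-sum games with perfect recall, in which each player's payoffs lie in an interval of length 1. Until Section 5 games are finite, and simultaneous moves are modeled as consecutive hidden moves.

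We write $\mathcal A(s)$ for the legal actions at a decision **infostate** $s$, and $v_i(\pi)$ for player $i$'s expected payoff under the **policy profile** $\pi$. The **gain** of player $i$ is
$$g_i(\pi)=\sup_{\pi_i'}v_i(\pi_i',\pi_{-i})-v_i(\pi).$$
The **exploitability** of $\pi$ is $e(\pi)=g_1(\pi)+g_2(\pi)$. The profile is an **$\epsilon$-Nash equilibrium ($\epsilon$-NE)** if both gains are at most $\epsilon$.

A **best response (BR)** is a pure strategy attaining the supremum. In a game played in steps, a BR $\beta$ is **sequential** if, for every pure strategy $\sigma$ and step $h$, following $\sigma$ before step $h$ and $\beta$ from step $h$ on is at least as good as following $\sigma$ throughout. Backward induction returns a sequential BR.

Let $p_c(h)$ be the product of the chance probabilities along a history $h$. The **chance-free size** of the game is
$$K=\sum_{z\text{ terminal}}p_c(z).$$
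If an outcome is drawn in advance at every chance node, $K$ is the expected number of terminal histories that remain possible. The **reachability** of an infostate is $\rho(s)=\max_\pi\Pr^\pi[\text{play visits }s]$.

### 2.2 Card Games

A **betting tree** is a finite rooted tree in which each internal node belongs to a player and has at least two children. In a **card game** on this tree, chance deals each player one private card, independently, from two finite decks with given probabilities. The players then walk down the tree, observing all moves. The payoff is any function of the two cards and the leaf.

In a card game, $K$ is the number of leaves of the betting tree. The same holds in poker games with a shared deck and public cards. For example, $K=5$ in Kuhn poker and $K=49$ in Leduc poker, for any number of ranks.

## 3 Related Work

The Double Oracle algorithm is due to McMahan et al. [3], and PSRO [4] is its reinforcement learning form. Bošanský et al. [5] give a sequence-form version. Closest to our work are the original analysis of XDO [1] and that of Tang et al. [6, 7], who bound the number of restricted games by the size of the final one and study the cost of solving them. These bounds grow with the number of chance outcomes.

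Zhang and Sandholm [8] prove exponential lower bounds for Double Oracle. Their zero-sum tree-form example has $k$ chance outcomes, uses adversarial ties, and applies at accuracy $\Theta(1/k)$. Li and Huang [9] show that sufficiently accurate full-support meta-solvers escape that example. Our Proposition 3 also uses adversarial ties, but holds at constant accuracy.

Adam et al. [10] prove that Double Oracle converges when strategy sets are compact subsets of Euclidean space and payoffs are continuous. This does not cover sequential games with continuous observations, whose pure strategies are functions.

We borrow several ideas. Sums of maximal reach probabilities appear as *coverability* in single-agent reinforcement learning [11], and reach weights have been used to sharpen bounds for counterfactual regret minimization [12]. The counter in our lower bound is a contagion chain in the spirit of Rubinstein [13]. Proposition 3 uses the Gilbert–Varshamov argument.

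### 3.1 XDO and PSRO

XDO starts from finite nonempty populations of pure strategies. Let $\mathcal A^t(s)$ be the set of actions that the population plays at $s$ at the start of iteration $t=1,2,\dots$. The iteration has three steps.

1. Compute a $\delta$-NE $\pi^t$, the **meta-NE**, of the game restricted to the actions $\mathcal A^t(s)$. Extend it arbitrarily to infostates that the restricted game cannot reach.
2. Obtain a pure response $\beta_i^t$ to $\pi^t_{-i}$ for each player from an oracle, and add it to the population. Let $\hat g_i^t=v_i(\beta_i^t,\pi^t_{-i})-v_i(\pi^t)$.
3. Stop if $\hat g_1^t\le\epsilon$ and $\hat g_2^t\le\epsilon$.

With an exact BR oracle, $\hat g_i^t=g_i(\pi^t)$ and the output is an $\epsilon$-NE. PSRO differs only in step 1, where each player mixes over whole population strategies.

## 4 Iteration Bounds for XDO

A response can beat the meta-NE by more than $\delta$ only on plays where it uses a new action. A large gain therefore requires new actions at infostates of large total probability. Splitting a chance outcome into many outcomes creates more infostates, but no more probability.

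### 4.1 Theoretical Guarantees

Our first proposition makes this precise. All proofs are in Appendix A.

**Proposition 1.** *Let $W=\sum_s\rho(s)\,(|\mathcal A(s)|-1)$, summed over both players' decision infostates. For any initial population and any oracle, the first $T$ iterations of XDO satisfy*
$$\sum_{t=1}^T\sum_{i=1}^2(\hat g_i^t-\delta)^+\;\le\;\sum_s\rho(s)\,\bigl|\mathcal A^{T+1}(s)\setminus\mathcal A^1(s)\bigr|\;\le\;W\;\le\;K-1 .$$
*Hence for $\epsilon>\delta$, XDO terminates within $1+W/(\epsilon-\delta)$ iterations. With exact meta-NE and exact BRs, $\sum_t e(\pi^t)\le W$.*

In particular, with exact BRs one of the first $T$ iterates has exploitability at most $2\delta+W/T$. The second expression in the display counts only actions that were actually added, so the bound improves when XDO finds a sparse solution.

**Examples.** In a simultaneous-move Bayesian game with $n$ actions per player, $W=2(n-1)$, however many types there are and however they are correlated. In limit hold'em, the bound is about $10^4/\epsilon$ in place of more than $10^{14}$, with $\epsilon$ measured as a fraction of the payoff range. For very small $\epsilon$, counting infostates remains the better bound.

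**The bound is tight for every betting tree.** One might hope to remove the dependence on the betting tree too. A sequential BR improves the play in all branches at once, just as it does for all hands, so the right parameter could be the depth. One might also hope for a rate of $\log(1/\epsilon)$. The next proposition rules out both.

**Proposition 2.** *Fix a betting tree with at most $A$ children per node, and suppose that $K'\ge1$ of its leaves have both players moving on the path to them. Let $0<\epsilon\le1/5$. There are a card game on this tree with $O(K'^2/\epsilon)$ cards, and initial populations of at most $A$ strategies each, on which XDO with exact meta-NE and sequential BRs takes more than $K'/(40\epsilon)$ iterations. This holds for every choice of meta-NE and of sequential BRs.*

If both players always act, then $K'=K$, and the worst case for that tree lies between $K/(40\epsilon)$ and $1+K/\epsilon$. On complete trees with alternating moves, it is exponential in the depth.

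In the construction, most hands of one player are nearly indifferent among their actions. A few rare cards form a counter that advances once per iteration. Through very small payoffs, the counter makes the nearly indifferent hands reveal a different bit of their card in each iteration. The opponent's BR punishes this, but the new action is useless against every later bit.

**PSRO does pay for chance.** In $k$-GMP with two actions, chance publicly and uniformly selects one of $k$ copies of matching pennies. We scale its payoffs to $\pm1/2$. Here $W=2$, and XDO terminates in at most four iterations [1].

**Proposition 3.** *Let $k$ be a multiple of 8. On $k$-GMP with two actions, PSRO has a run with two initial strategies per player, exact meta-NE and exact BRs, in which player 2's gain is $1/8$ in each of the first $\lceil(4/3)^{k/8}\rceil$ iterations.*

Since Proposition 1 holds for all tie-breaking, it has no analogue for PSRO.

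## 5 XDO with Continuous Actions

We now let each player choose actions from a compact metric space, and let world states and observations lie in standard Borel spaces. The game lasts $H$ steps. The first state and observations have a fixed distribution. At each step the players choose a joint action $a=(a_1,a_2)$, and the next state and both observations are drawn from a Borel kernel $\mathcal T(w,a)$, where $w$ is the current state. An infostate lists a player's own observations and actions. The payoff is a Borel function of the sequence of states.

We call the game **$L$-noisy** if, for all $w,a,a'$,
$$\|\mathcal T(w,a)-\mathcal T(w,a')\|_{\mathrm{TV}}\le L\bigl(d(a_1,a_1')+d(a_2,a_2')\bigr).$$
No continuity in the state is required.

XDO is defined as before, and we assume that its two subroutines return Borel policies. Each $\mathcal A^t(s)$ is finite. The restricted game is that of Neural XDO [1] with deterministic population policies.

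Proposition 1 does not apply directly, because every BR may use actions never seen before and so lead to new infostates. We show that a sequential BR can be rounded, at small loss, to the *first* population action that fell in each small cell of the action space. Only these first actions need to be counted.

**Proposition 4.** *Consider an $L$-noisy game in which each action space can be partitioned into at most $N$ Borel cells of diameter at most $r$, where $N\ge2$. Every run of XDO with sequential BRs satisfies, for each player $i$,*
$$\sum_t\bigl(g_i(\pi^t)-\delta-3HLr\bigr)^+\le N^{2H}.$$
*In particular, for $\epsilon>\delta$ and $r=(\epsilon-\delta)/(6HL)$, XDO terminates with an $\epsilon$-NE within $1+4N^{2H}/(\epsilon-\delta)$ iterations.*

The cells appear only in the analysis; the algorithm does not discretize. As an example, take the Loss Game of [1], in which both players add vectors from $[-1,1]^d$ to a shared parameter vector. If each update also includes noise $\mathcal N(0,\alpha^2I)$, the proposition applies with $L=1/(2\alpha)$ and $N=\max\{2,\lceil2\sqrt d/r\rceil^d\}$, for any bounded Borel loss scaled so that payoffs have range 1.

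**Noise cannot be dropped.** If actions are observed exactly, compact action spaces and Lipschitz payoffs are not enough.

**Proposition 5.** *There is a two-step game with compact action spaces, payoffs Lipschitz in the actions, and an exact NE, with the following property. Started from one particular strategy per player, XDO with exact meta-NE and exact BRs has $\max_i g_i(\pi^t)\ge1/6$ in every iteration, however ties are broken.*

## 6 Conclusion

At fixed accuracy, the number of XDO iterations is governed by the players' choices and not by those of chance. For each betting tree in which both players always act, the worst case is $\Theta(K/\epsilon)$. This separates XDO from PSRO and leads to a convergence guarantee for noisy continuous-action games.

Our bounds count iterations, and hence oracle calls and population size. The cost of one iteration can still grow with the deck. The lower bound of Proposition 2 uses a chosen initial population and very small payoff differences, so regularized meta-solvers may do better on it. The continuous-action bound assumes ideal oracles and is exponential in the horizon and the action dimension. We do not know its best possible exponent.

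## Appendix A: Proofs

### Proof of Proposition 1

Let $X_i^t$ be the set of player $i$'s infostates $s$ with $\beta_i^t(s)\notin\mathcal A^t(s)$. Let $\bar\beta$ agree with $\beta_i^t$ outside $X_i^t$ and play some allowed action on $X_i^t$. Then $\bar\beta$ is a strategy of the restricted game, so $v_i(\bar\beta,\pi^t_{-i})\le v_i(\pi^t)+\delta$.

Against $\pi^t_{-i}$, the plays of $\bar\beta$ and $\beta_i^t$ coincide unless they visit $X_i^t$. Payoffs have range 1, so
$$\hat g_i^t\le\delta+\Pr\nolimits^{(\beta_i^t,\pi_{-i}^t)}[\text{play visits }X_i^t]\le\delta+\sum_{s\in X_i^t}\rho(s).\tag{1}$$
An infostate $s$ of player $i$ lies in $X_i^t$ for exactly $|\mathcal A^{T+1}(s)\setminus\mathcal A^1(s)|\le|\mathcal A(s)|-1$ values of $t\le T$. Summing (1) gives the first two inequalities.

For the third, consider $\sum_{h'\text{ child of }h}p_c(h')-p_c(h)$. It is $0$ at a chance history and $p_c(h)(|\mathcal A(h)|-1)$ at a decision history. Its sum over all nonterminal histories telescopes to $K-1$. Since $\rho(s)\le\sum_{h\in s}p_c(h)$, we get $W\le K-1$.

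Finally, every iteration that does not stop contributes more than $\epsilon-\delta$ to the left-hand side. ∎

### Proof of Proposition 2

We use payoffs in $[-1,1]$, paid to player 1, and halve them at the end.

**Leaves.** Name the players so that at least half of the $K'$ leaves have a parent belonging to player 1. Take those leaves, and at each node all of whose children were taken, discard one. The remaining set $E$ has three properties:

- $K'/4\le|E|\le K'$.
- Every node of player 1 has a child outside $E$, so player 1 can always avoid $E$.
- Player 2 moves on the path to every $z\in E$.

Let $m=\lfloor1/(5\epsilon)\rfloor$ and $T=m|E|\ge K'/(40\epsilon)$. List the pairs in $\{1,\dots,m\}\times E$ as $(u_t,z_t)$ for $t=1,\dots,T$. Fix a bijection $n:E\to\{1,\dots,|E|\}$.

**Decks.** Player 2 has three kinds of cards.

- *Main* cards are labeled by vectors $\theta\in\{\pm1\}^T$. For a uniform main card, the coordinates are unbiased and pairwise independent. Distinct nontrivial characters of $\mathbb F_2^{\lceil\log_2(T+1)\rceil}$ achieve this with at most $2T$ cards.
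- There is an *anchor* card for each $z\in E$.
- There is a *counter* card $(z,j)$ for each $z\in E$ and $1\le j\le T+1$.

Player 1 has *punisher* cards $1,\dots,m$, a *switch* card $(z,j)$ for each $z\in E$ and $1\le j\le T$, and a *fixed* card for each $z\in E$.

The main cards share probability $0.99$ equally, as do the punisher cards. In each deck the other cards share the rest equally. There are $O(K'^2/\epsilon)$ cards.

For a policy $x$ of player 2, let $x_c(z)$ be the product of its action probabilities on the path to $z$ when it holds card $c$. For any one $z\in E$, a pure strategy can make this either 0 or 1. Write $a_z$ for $x_c(z)$ when $c$ is the anchor of $z$, and $b_{z,j}$ when $c$ is the counter card $(z,j)$. Put
$$C_t=\mathbb E_\theta[\theta_t\,x_\theta(z_t)],$$
where $\theta$ is a uniform main card. Let $C_{z,t}=C_t$ if $t\le T$ and $z=z_t$, and $C_{z,t}=0$ otherwise.

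**Payoffs.** A *bet* of player 1's card $c_1$ at a leaf $z$ is a linear form $\sum_c\kappa(c)x_c(z)$. We implement it by paying $\kappa(c)/(\Pr[c_1]\Pr[c])$ at $z$ when the deal is $(c_1,c)$. If player 1, holding $c_1$, makes all of its moves on the path to $z$, the form is added to its expected payoff. Under any other pure strategy the bet contributes nothing.

Let $q=0.99^2/m$ and $\eta=8^{-T}/10$, and let $\lambda>0$ be small. The bets are as follows.

- Punisher $u_t$ has at $z_t$ the bet $P_t=qC_t-\lambda a_{z_t}$.
- Switch $(z,j)$ has at $z$ the bet $\lambda S_{z,j}$, where
$$S_{z,j}=8^{-j}\bigl(b_{z,j}-\tfrac12a_z-\tfrac14b_{z,j+1}\bigr)+\eta\,(C_{z,j}-C_{z,j+1}).$$
- Fixed card $z$ has at $z$ the bet $\lambda R_z$, where
$$R_z=-a_z-\tfrac14b_{z,1}+\tfrac12\sum_{j=1}^{T+1}8^{-j}b_{z,j}-\eta C_{z,1}+\eta\,2^{-n(z)}\,\mathbb E_\theta[x_\theta(z)].$$

In addition, fixed card $z$ receives $-1$ if the first move that leaves the path to $z$ is player 1's. All other payoffs are 0.

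The term $qC_t$ is implemented by the payoffs $\theta_t=\pm1$. Every other payoff in a bet is proportional to $\lambda$. Choose $\lambda\le q/100$ small enough that these lie in $(-1,1)$. Following the path to $z$ is then dominant for fixed card $z$, because on every play any other strategy earns either the same payoff or $-1$.

**Initial populations.** Player 2 has at most $A$ strategies that together use every action at every infostate. Player 1 has one strategy, in which each fixed card follows the path to its leaf and every other card avoids $E$.

Call a bet *open* if the restricted game allows its card all of player 1's moves on the path to its leaf. Call it *closed* if the last of these moves is not allowed. We prove by induction, for $t\le T$:

> At the start of iteration $t$, the bets $P_j$ and $\lambda S_{z,j}$ are open for $j<t$ and closed for $j\ge t$.

This holds for $t=1$. Assume it for $t$.

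**Step 1: a linear function and its minimizers.** Let
$$G_t(x)=\sum_{z\in E}\Bigl(R_z+\sum_{j<t}S_{z,j}\Bigr).$$
This is a sum of separate terms, one for each card of player 2. The coefficient of $a_z$ is negative. The coefficient of $b_{z,j}$ is
$$8^{-j}\bigl(\tfrac12+\mathbf 1[j<t]-2\cdot\mathbf 1[j\le t]\bigr),$$
which is negative for $j\le t$ and positive for $j>t$. So every minimizer of $G_t$ has $a_z=1$ and $b_{z,j}=\mathbf 1[j\le t]$.

The terms in $C$ telescope to $-\eta C_t$. Main card $\theta$ therefore minimizes
$$-\theta_t\,x_\theta(z_t)+\sum_{z\in E}2^{-n(z)}x_\theta(z).$$
For a pure strategy, the first term is an integer. The sum lies in $[0,1)$ and encodes the 0/1 vector $(x_\theta(z))_{z\in E}$ in binary. Randomized policies give convex combinations of these vectors. Hence the minimizing vector is unique, depends on $\theta$ only through $\theta_t$, and has $x_\theta(z_t)=\mathbf 1[\theta_t=1]$.

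It follows that $C_t=1/2$, and by pairwise independence $C_j=0$ for $j\ne t$. The first bracket in $S_{z,j}$ equals $1/4$, $1/2$ or $-1/2$ according as $j<t$, $j=t$ or $j>t$. The term in $\eta$ has absolute value less than $8^{-j}/4$. Thus at every minimizer of $G_t$,
$$P_t=\tfrac q2-\lambda>0,\qquad P_j<0\ \ (j\ne t),\qquad S_{z,j}>0\ \ (j\le t),\qquad S_{z,j}<0\ \ (j>t).\tag{2}$$

**Step 2: the meta-NE.** Let $F_t(x)$ be player 1's best payoff against $x$ in the restricted game. It is a sum over player 1's cards.

- Fixed card $z$ contributes $\lambda R_z$.
- Switch $(z,j)$ contributes $\lambda\max(S_{z,j},0)$ if $j<t$, and 0 otherwise.
- The punishers together contribute between $0$ and $\sum_{j<t}\max(P_j,0)$.

Hence $F_t\ge\lambda G_t$ everywhere, and by (2) equality holds at every minimizer of $G_t$. So every minimizer of $F_t$ minimizes $G_t$. Player 2 is unrestricted, so its policy in any meta-NE minimizes $F_t$. That policy therefore satisfies (2), and the value of the restricted game is $\lambda\min G_t$.

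**Step 3: the best response.** Against this policy, player 1 can add $P_t$ to its payoff by letting punisher $u_t$ follow the path to $z_t$ and otherwise avoid $E$. After payoffs are halved, its gain is at least
$$\tfrac12\cdot0.49\,q>\frac{0.24}{m}>\epsilon .$$
So XDO does not stop in iteration $t$.

By (2), each punisher or switch card has at most one positive bet, and its other bets are negative. Every BR follows the path to each positive bet, so $P_t$ and all $\lambda S_{z,t}$ become open.

A sequential BR does not make the last move of a negative bet, even at a node that it does not itself reach. From that node the move earns the negative value of the bet, while avoiding $E$ earns 0. So the bets with $j>t$ stay closed.

This completes the induction, and XDO takes more than $T$ iterations. ∎

### Proof of Proposition 3

Identify pure strategies with vectors in $\{\pm1\}^k$, and mixed strategies with their means. Player 1's payoff is $\langle x,y\rangle/(2k)$.

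Split the coordinates into $q=k/4$ blocks of four. A *transversal* is a set with one coordinate from each block. For a fixed transversal $S$ and a uniformly random one $S'$, Markov's inequality gives
$$\Pr\bigl[|S\cap S'|>q/2\bigr]\le3^{-q/2}\,\mathbb E\,3^{|S\cap S'|}=3^{-q/2}(3/2)^q=(3/4)^{q/2}.$$
Take a maximal family $S_1,\dots,S_M$ of transversals with pairwise intersections of size at most $q/2$. By maximality, every transversal meets some member in more than $q/2$ coordinates. Hence $M\ge(4/3)^{k/8}$.

Let $f_t$ be $+1$ on $S_t$ and $-1$ elsewhere. Let $w$ be $+1$ on half of the blocks and $-1$ on the others. Start from the populations $\{\mathbf 1,f_1\}$ and $\{w,-w\}$. We arrange that in iteration $t\le M$ they are
$$\{\mathbf 1,f_1,\dots,f_t\}\qquad\text{and}\qquad\{w,-w,-f_1,\dots,-f_{t-1}\}.$$

Let $x=(\mathbf 1+f_t)/2$, the indicator vector of $S_t$. Let $y=0$, the even mixture of $w$ and $-w$. Every strategy earns 0 against $y$. Also $\langle x,\pm w\rangle=0$, and for $j<t$,
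$$\langle x,-f_j\rangle=q-2|S_t\cap S_j|\ge0 .$$
So $(x,y)$ is a meta-NE of value 0.

The strategy $-f_t$ attains $\langle x,-f_t\rangle=-q$, the least possible value. It is therefore a BR for player 2, with gain $q/(2k)=1/8$. Every strategy is a BR for player 1, and for $t<M$ the oracle returns $f_{t+1}$. ∎

### Proof of Proposition 4

Fix a player $i$ and a number $T$ of iterations. List player $i$'s population in order of arrival, giving time 0 to the initial policies and time $t$ to $\beta^t=\beta_i^t$.

For an infostate $s$ and a cell $c$, find the first listed policy whose action at $s$ lies in $c$. Let $\tau(s,c)$ be its arrival time and $\mathrm{rep}(s,c)$ its action. If there is none, let $\tau(s,c)=\infty$ and let $\mathrm{rep}(s,c)$ be a fixed point of $c$. Both maps are Borel. Define
$$\sigma^t(s)=\mathrm{rep}\bigl(s,\text{cell of }\beta^t(s)\bigr).$$
Then $\sigma^t(s)$ and $\beta^t(s)$ lie in the same cell $c$, and $\tau(s,c)\le t$. Moreover, $\sigma^t(s)\in\mathcal A^t(s)$ unless $\tau(s,c)=t$. Below, $V(\cdot)=v_i(\cdot,\pi^t_{-i})$.

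**Step 1: rounding loses at most $HLr$.** Let $\mu_h$ follow $\sigma^t$ before step $h$ and $\beta^t$ from step $h$ on, so that $\mu_1=\beta^t$ and $\mu_{H+1}=\sigma^t$.

Let $\nu_h$ follow $\sigma^t$ through step $h$. Afterwards, it plays what $\beta^t$ would play at the infostate obtained by overwriting its own step-$h$ action with $\beta^t(s^h)$, where $s^h$ was its infostate at step $h$.

Couple the plays of $\mu_h$ and $\nu_h$ so that they agree before step $h$, and so that the opponent's action at step $h$ agrees. Player $i$'s two actions at step $h$ are within distance $r$. The next state and observations can therefore be made equal with probability at least $1-Lr$. On that event, all later states, observations and actions can be kept equal, because the opponent learns of player $i$'s action only through observations. Thus $V(\nu_h)\ge V(\mu_h)-Lr$.

Since $\beta^t$ is sequential, $V(\mu_{h+1})\ge V(\nu_h)$; for $h=H$ the two policies coincide. Summing over $h$ gives $V(\sigma^t)\ge V(\beta^t)-HLr$.

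**Step 2: a gain requires a new cell.** Let $D_t$ be the event that, at some step, player $i$ is at an infostate $s$ and plays in a cell $c$ with $\tau(s,c)=t$. Outside $D_t$, the policy $\sigma^t$ uses only actions of the restricted game. The argument for (1), applied to $\sigma^t$, and Step 1 give
$$g_i(\pi^t)\le\delta+HLr+\Pr\nolimits^{(\sigma^t,\pi^t_{-i})}[D_t].\tag{3}$$

**Step 3: counting.** Fix one point in each cell of each player. Define *coarse dynamics* by replacing $\mathcal T(w,a)$ with $\mathcal T(w,\bar a)$, where $\bar a$ consists of the chosen points of the cells containing $a_1$ and $a_2$. Players still remember their true actions.

For any profile, this changes the law of the play by at most $2HLr$ in total variation. Let $\bar p_t$ be the probability of $D_t$ under $(\sigma^t,\pi^t_{-i})$ and the coarse dynamics. By (3),
$$\bigl(g_i(\pi^t)-\delta-3HLr\bigr)^+\le\bar p_t .$$

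The spaces are standard Borel, so we can realize the coarse dynamics with one random seed $\omega$, shared by all $t$ and independent of the opponent's randomization. The states and observations at step $h$ are then Borel functions of $\omega$ and of the cells both players chose earlier.

Under every $\sigma^t$, if player $i$ plays in cell $c$ at $s$, its action is $\mathrm{rep}(s,c)$. By induction on $h$, its infostate at step $h$ is also a function of $\omega$ and the earlier cells, and *this function does not depend on $t$*.

For fixed $\omega$, player $i$'s pair (infostate, cell) at step $h$ therefore takes at most $N^{2h-1}$ values, over all $t$ and all behavior of the opponent. Let $J(\omega)$ be the set of values of $\tau$ on these pairs, over all steps. Then $|J(\omega)|\le\sum_{h=1}^HN^{2h-1}\le N^{2H}$, and $D_t$ can occur only if $t\in J(\omega)$. Hence
$$\sum_{t=1}^T\bar p_t\le\sum_{t=1}^T\Pr[t\in J(\omega)]\le N^{2H}.$$

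This proves the inequality. With the stated $r$, each iteration that does not stop contributes more than $(\epsilon-\delta)/2$ to one of the two players' sums, which gives the iteration bound. ∎

### Proof of Proposition 5

**The game.** Player 2 privately receives the card $*$ with probability $1/2$, or the card $j\ge1$ with probability $p_j=2^{-j-1}$. It chooses $a\in\{0,1,\frac12,\frac13,\dots\}$. Player 1 observes $a$ exactly and chooses $b\in\{0,1\}$. Player 2 pays
$$b-\frac a2\quad\text{with card }*,\qquad\qquad\Bigl|a-\frac1j\Bigr|-\frac b{4j^2}\quad\text{with card }j.$$
Payoffs lie in $[-1/2,1]$, and we multiply them by $2/3$ at the end.

Every action other than $1/j$ is at distance at least $1/(2j^2)$ from $1/j$. So $1/j$ is strictly dominant for card $j$.

Let $q_j$ be the probability that the card is $*$ and the action is $1/j$. Let $c_j=p_j/(4j^2)$, so that $\sum_jc_j\le1/8$. When the numbered cards play their dominant actions, changing $b$ from 0 to 1 after $1/j$ changes player 1's payoff by $q_j-c_j$.

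The game has an exact NE. Player 1 chooses $b=1$ with probability $(1+a)/2$, which makes card $*$ indifferent among all actions. Card $*$ sets $q_j=c_j$ for $j\ge2$ and otherwise plays $a=1$.

**The run.** Initially card $j$ plays $1/j$, card $*$ plays 1, and player 1 always plays $b=0$. Numbered cards never acquire other actions. We show by induction that:

- In iterations $2n-1$ and $2n$, card $*$ is allowed exactly the actions $1,\frac12,\dots,\frac1n$.
- After $1/j$, the action $b=1$ is allowed exactly for $j<n$ in iteration $2n-1$, and exactly for $j\le n$ in iteration $2n$.

Three facts hold in both iterations. For $j>n$ we have $q_j=0<c_j$, so every BR of player 1 plays $b=0$ after $1/j$. Card $j$ reaches that infostate in the restricted game, so the meta-NE also plays $b=0$ there, and $1/j$ would cost card $*$ exactly $-1/(2j)$. The action 0 would cost card $*$ at least 0, whatever player 1 does after it.

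*Iteration $2n-1$.* Suppose $q_j>c_j$ for some $j<n$. Then player 1 surely plays $b=1$ after $1/j$, so this action costs card $*$ at least $1/2$. The allowed action $1/n$ costs $-1/(2n)$, which contradicts $q_j>0$. Hence
$$q_n-c_n\ge\tfrac12-\sum_{j\le n}c_j\ge\tfrac38 .$$
Player 1 gains at least $3/8$, and every BR adds $b=1$ after $1/n$. For card $*$, the action $1/n$ is strictly better than every action not yet allowed, so nothing is added.

*Iteration $2n$.* Since $\sum_jq_j=1/2$, some $j\le n$ has $q_j>c_j$. That action costs card $*$ at least $1/2$. It is used in the meta-NE, so every allowed action costs at least $1/2$. The unique best action for card $*$ is therefore $1/(n+1)$. It is added, and player 2 gains at least $1/4$.

This completes the induction. After rescaling, some player gains at least $1/6$ in every iteration. ∎
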